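# RELAPSES INTO INFEASIBILITY WITH EXPONENTIAL PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximizers of the penalty function $f(x)-s_k^{-1}\sum_i e^{r_kg_i(x)}$ may be feasible, then infeasible, then feasible again. We count the relapses in which a constraint is violated by at least $\delta/r_k$. The programs are convex, with $m\ge2$ constraints and a nonempty compact feasible region, and $s_k$ and $r_k/s_k$ are nondecreasing. The count has a bound valid for all such programs with $m$ constraints if and only if $s_k$ or $r_k/s_k$ is bounded. For small $\delta$, the worst case is of order $m/\delta$ when $(r_k,s_k)=(k,1)$, and it is asymptotic to $(m-1)/\delta^2$ when $r_k=s_k$. When $(r_k,s_k)=(b^k,a^k)$ with $1<a<b$, the worst case in $K$ iterations is $(m-1)\log K/\log(\log b/\log a)+O(1)$. For linear programs this last count is bounded by a polynomial in $m$, independently of $K$ and of the coefficients.

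---

We study the nonlinear program (NLP)

$$\underset{x\in E^n}{\text{maximize}}\ f(x) \tag{1}$$

subject to

$$g_i(x)\le0\quad\text{for } i=1,\ldots,m, \tag{2}$$

with $f$ concave and each $g_i$ convex. Murphy [9] takes as the $k$th trial solution a point $x^k$ that maximizes

$$F_k(x)=f(x)-\frac1{s_k}\sum_{i=1}^m e^{r_kg_i(x)} \tag{3}$$

over $E^n$. He singles out three choices of the parameters:

$$r_k=k,\qquad s_k=1, \tag{4}$$

$$r_k=s_k=a^k,\qquad a>1, \tag{5}$$

$$r_k=b^k,\qquad s_k=a^k,\qquad 1<a<b. \tag{6}$$

The functions with $s_k=1$ are due to Allran and Johnsen [2].

Murphy proves that the trial solutions are eventually feasible if $r_k/s_k\to\infty$, the data are continuously differentiable, and the feasible region is compact and contains a strictly feasible point. He cautions that feasibility may first be gained and lost finitely many times. We ask how many times, and by how much. The iteration from which feasibility is permanent depends on the size of the Lagrange multipliers, so it is not evident that the answer can be independent of the data.

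Later work on exponential penalties includes the asymptotic analysis of the primal and dual trajectories by Cominetti and San Martín [7] and by Auslender, Cominetti and Haddou [3], and the study of the exponential multiplier method and its entropic dual by Tseng and Bertsekas [12]. These results concern the limit and the rate of approach to it. For related paths, the behavior before the limit can be very irregular. Bolte and Pauwels [4], strengthening an example of Torralba, give a smooth convex function in the plane whose Tikhonov path has infinite length. Regularization paths of quadratic programs [8] and central paths of linear programs [1] can have exponential complexity. We know of no earlier bound on the number of losses of feasibility of (3) that is independent of the data.

We measure a violation on the scale of the penalty function itself, by its *height*

$$h_k=r_k\max_i g_i(x^k). \tag{7}$$

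The three choices of parameters then behave in three different ways. The table gives the largest possible number of relapses of height at least $\delta$, for convex programs with $m\ge2$ constraints and a nonempty compact feasible region.

| Parameters | Largest number of relapses |
|---|---|
| (4) | of exact order $m/\delta$, for $\delta\le1/65$ |
| (5) | asymptotic to $(m-1)/\delta^2$ as $\delta\to0$ |
| (6) | $(m-1)\log K/\log(\log b/\log a)+O(1)$ in $K$ iterations, for fixed $m$ and $\delta$ |

Of the three, only (6) has both of Murphy's guarantees, namely eventual feasibility and an error bound $m/s_k$ tending to zero. It is also the only one with no uniform bound on the relapses. We show that this conflict arises for all monotone parameters. We also show that, with (6), linear programs have a polynomial bound.

## Feasibility Results

Let $S$ be the feasible region, $f^*$ the optimal value of NLP, $g=(g_1,\ldots,g_m)$ and $\rho_k=r_k/s_k$. Throughout we assume that

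(a) $f$ is concave and $g_1,\ldots,g_m$ are convex, all real valued on $E^n$,

(b) $S$ is nonempty and compact,

(c) $s_k\ge1$ and $\rho_k\ge1$ are nondecreasing, and $r_k$ increases strictly to $\infty$.

By conditions a and b, $\max_i g_i$ grows at least linearly at infinity and $f$ has an affine majorant. Hence (3) has a maximizer for any positive parameters. We call a program *regular* if, in addition, its functions are infinitely differentiable and some point satisfies all constraints strictly. The upper bounds below do not need regularity. All the lower bounds use regular programs.

<u>Definition 1</u> A *chain* of length $N$ is a sequence of indices

$$j_0<k_1<j_1<\cdots<k_N<j_N,\qquad x^{j_\nu}\in S,\quad x^{k_\nu}\notin S. \tag{8}$$

Each triple $(j_{\nu-1},k_\nu,j_\nu)$ is a *relapse*, with height $h_{k_\nu}$. For given parameter sequences and $\delta>0$, let $N(m,\delta)$ be the supremum of the lengths of chains whose heights are all at least $\delta$. The supremum is over all programs with $m$ constraints, in any dimension. Let $N_K(m,\delta)$ be the same supremum under the restriction $j_N\le K$.

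Put $\phi(h)=h(e^h-1)$, so that $\phi(h)\ge h^2$ for $h\ge0$.

<u>Theorem 1</u> If $\rho_k$ is constant, as in (5), then every chain satisfies

$$\sum_{\nu=1}^N\phi(h_{k_\nu})\le m-1. \tag{9}$$

Hence $N(m,\delta)\le(m-1)/\phi(\delta)$. The ratio of the two sides of this last inequality tends to $1$ whenever $(m-1)/\phi(\delta)\to\infty$.

We first set up the notation used in all the proofs. Exponentials, logarithms, absolute values and inequalities of vectors are taken by coordinates, and $\mathbf 1=(1,\ldots,1)$. Let

$$z^k=r_kg(x^k),\qquad w^k=e^{z^k},\qquad u^k=\rho_kw^k. \tag{10}$$

The $u^k$ are Murphy's trial multipliers, and $x^k\in S$ exactly when $w^k\le\mathbf 1$.

The point $x^k$ maximizes the Lagrangian $f-u^k\cdot g$. Indeed, for any $x$ and $0\le t\le1$, condition a gives

$$F_k(x^k)\ge(1-t)f(x^k)+tf(x)-s_k^{-1}\sum_i e^{r_k[(1-t)g_i(x^k)+tg_i(x)]}.$$

Equality holds at $t=0$, and differentiating there proves the claim. Therefore

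$$d_k=f(x^k)-u^k\cdot g(x^k)-f^*\ \ge0. \tag{11}$$

Evaluating the $k$th Lagrangian at $x^j$ gives

$$r_j(d_j-d_k)\le(u^k-u^j)\cdot z^j\qquad\text{for all } j,k. \tag{12}$$

For positive vectors let $D(v,w)=\sum_i[v_i\log(v_i/w_i)-v_i+w_i]\ge0$ be the Kullback–Leibler divergence. Define

$$G_k=w^k\cdot|z^k|,\qquad U_k=d_k+\frac{\mathbf 1\cdot w^k}{s_k},\qquad M_k=r_kd_k+\rho_kD(w^k,\mathbf 1). \tag{13}$$

These quantities are nonnegative. If $x^k\in S$, then $f(x^k)\le f^*$ and $w_i^k(1+|z_i^k|)\le1$, so

$$s_kd_k\le G_k\le m,\qquad s_kU_k\le m,\qquad M_k\le\rho_k(m-\mathbf 1\cdot w^k). \tag{14}$$

For constant $\rho_k$, inequality (16) below is the usual three-point argument for Bregman distances [5, 6]. Inequality (15) supplies a quantity that remains monotone when both parameters move.

<u>Lemma 1</u> Let $j<k$ and $R=r_k/r_j$. Then

$$s_k(U_j-U_k)\ge D(w^k,w^j)+\frac{3}{4(R-1)}(w^k-w^j)\cdot(z^k-z^j)\ge0, \tag{15}$$

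$$M_k-M_j\ge\rho_kD(w^k,w^j)+(\rho_k-\rho_j)(m-\mathbf 1\cdot w^j), \tag{16}$$

$$M_k-M_j\ge-(\mathbf 1\cdot u^k)\log(\rho_k/\rho_j). \tag{17}$$

If $x^j\in S$, then also

$$w^k\cdot|z^j|\le\frac{\rho_j}{\rho_k}(G_j+s_jd_k)\le2m\frac{\rho_j}{\rho_k}. \tag{18}$$

<u>Proof</u> Put $y=z^k-z^j$ and $\epsilon=s_k/s_j-1$. By condition c, $0\le\epsilon\le R-1$. Adding (12) for the pairs $(j,k)$ and $(k,j)$ gives $(r_k-r_j)(d_j-d_k)\ge(u^k-u^j)\cdot y$, that is,

$$s_k(d_j-d_k)\ge w^k\cdot y+\frac{(w^k-(1+\epsilon)w^j)\cdot y}{R-1}.$$

Add $(1+\epsilon)\mathbf 1\cdot w^j-\mathbf 1\cdot w^k$ to both sides and use $\epsilon\ge\epsilon^2/(R-1)$. We obtain

$$s_k(U_j-U_k)-D(w^k,w^j)\ge\frac1{R-1}\sum_iw_i^j\left[\epsilon^2-\epsilon y_i+(e^{y_i}-1)y_i\right].$$

If $y_i\le0$, then $\epsilon^2-\epsilon y_i\ge0$. If $y_i>0$, then $\epsilon^2-\epsilon y_i\ge-y_i^2/4\ge-(e^{y_i}-1)y_i/4$. This proves (15).

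By (11) and (12), $r_kd_k-r_jd_j\ge(u^j-u^k)\cdot z^j$. Hence

$$M_k-M_j\ge u^k\cdot y-\mathbf 1\cdot u^k+\mathbf 1\cdot u^j+m(\rho_k-\rho_j).$$

The right side equals that of (16). It also equals $D(u^k,u^j)+m(\rho_k-\rho_j)$ plus the right side of (17).

If $z^j\le0$, then (12) gives $u^k\cdot|z^j|\le\rho_jG_j+r_jd_k$. Also $s_jd_k\le s_jU_k\le s_jU_j\le m$ by (15) and (14). This proves (18). ∎

In a relapse $(j,k,l)$ of height $h$, some coordinate has $w_i^k=e^h$ and $w_i^j,w_i^l\le1$. Therefore

$$D(w^k,w^j)\ge he^h-e^h+1,\qquad D(w^l,w^k)\ge e^h-1-h. \tag{19}$$

The two right sides add up to $\phi(h)$. The same coordinate gives $(w^k-w^j)\cdot(z^k-z^j)\ge\phi(h)$, so (15) yields

$$s_l(U_j-U_l)\ge\phi(h)\max\left\{1,\frac{3}{4(r_l/r_j-1)}\right\}. \tag{20}$$

Our examples rest on a converse to (12). It is a finite form of the construction of a convex function from cyclically monotone data [10; Theorem 24.8].

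<u>Lemma 2</u> For each $k$ in a finite set of indices, prescribe a vector $z^k\in E^m$ and a real number $d_k$, and put $u^k=\rho_ke^{z^k}$. Suppose that for each ordered pair $j\ne k$, either (12) holds strictly, or $z^j=z^k=0$ and $d_j=d_k$. Then for every $\epsilon>0$ there is a regular program whose trial solutions at these indices satisfy

$$z_i^k-\epsilon<r_kg_i(x^k)<z_i^k\qquad\text{for } i=1,\ldots,m.$$

<u>Proof</u> Take $n=m$ and $g_i(x)=x_i$. For $\tau>0$ let

$$v^k=\frac{z^k}{r_k}-\tau\mathbf 1,\qquad\tilde u^k=e^{-r_k\tau}u^k,\qquad\tilde f(x)=\min_k\{d_k+\tilde u^k\cdot(x+\tau\mathbf 1)\}.$$

At $x=v^j$ the $k$th term of the minimum is $d_k+\tilde u^k\cdot z^j/r_j$. By hypothesis, the $j$th term attains the minimum when $\tau$ is small. Thus $\tilde u^j$ is a supergradient of $\tilde f$ at $v^j$. It is also the gradient there of $s_j^{-1}\sum_ie^{r_jx_i}$. So, with objective $\tilde f$, the point $v^j$ is the unique maximizer of the strictly concave function $F_j$. Choose $\tau$ so that also $r_k\tau<\epsilon$ at all the given indices.

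Convolution gives smooth concave functions converging uniformly to the Lipschitz function $\tilde f$. The corresponding maximizers converge to the $v^j$, so one of these functions can serve as $f$.

Finally, add to each $g_i$ a smooth nonnegative convex function of superlinear growth that vanishes on a ball containing $-\mathbf 1$ and these maximizers. The maximizers do not change, $S$ becomes compact, and $-\mathbf 1$ is strictly feasible. ∎

<u>Proof of Theorem 1</u> Write $\rho$ for $\rho_k$. By (16) and (19), $M_k/\rho$ increases by at least $\phi(h)$ over a relapse of height $h$.

Lemma 1 and (14) apply equally to the maximizers for all real parameters $r\in[r_{k_N},r_{j_N}]$, $s=r/\rho$. By (15), the vectors belonging to two such parameters $r<r'$ satisfy

$$(w'-w)\cdot(z'-z)\le\tfrac43(r'/r-1)s_{j_N}U_{k_N}.$$

Thus $z$ is continuous in $r$, and we may end the last relapse at a parameter where $\max_iz_i=0$. There $M/\rho\le m-1$ by (14). Since $M_{j_0}\ge0$, (9) follows.

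For the lower bound let $\tau=\phi(\delta)/(m-1)$ and fix $0<\epsilon<1/2$. Choose $h>\delta$ with $\phi(h)<(1+\epsilon)\phi(\delta)$. Put $\zeta_c=0$ for even $c$ and $\zeta_c=h$ for odd $c$. Starting from $y_0=1-\epsilon$, and as long as $y_c\ge\epsilon$, define $y_{c+1}$ by

$$(y_c-y_{c+1})|\log y_c|=\begin{cases}\epsilon\tau&\text{for even } c,\\(1+\epsilon)\tau&\text{for odd } c.\end{cases}$$

Let $N$ be the largest integer with $y_{2N}\ge\epsilon$. As $\tau\to0$ the steps tend uniformly to zero, so by Riemann sums

$$N(1+2\epsilon)\tau\to\int_\epsilon^{1-\epsilon}|\log y|\,dy.$$

The integral tends to $1$ as $\epsilon\to0$. It therefore suffices to produce $N$ relapses.

Let $\omega^c=(e^{\zeta_c},y_c,\ldots,y_c)$ for $0\le c\le2N$. For $c<c'$,

$$(\omega^{c'}-\omega^c)\cdot\log\omega^c\ge-\phi(\zeta_c)+(m-1)(y_c-y_{c+1})|\log y_c|>0.$$

Let $\eta>0$ be a lower bound for these finitely many products. At $2N+1$ increasing indices prescribe $z^k=\log\omega^c$ in order, with $d_k=\eta/r_k$. Then (12) is strict for $j<k$. For $j>k$ its left side is $\eta(1-r_j/r_k)$, and its right side does not depend on the choice of indices. It is therefore strict if the indices are far enough apart. Lemma 2 completes the proof. ∎

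By Theorem 1, the sum of the heights can be arbitrarily large when $\rho_k$ is constant, even with two constraints. This cannot happen when $s_k$ is constant.

<u>Theorem 2</u> If $s_k$ is constant, then every chain satisfies

$$\sum_{\nu=1}^Nh_{k_\nu}\le500m, \tag{21}$$

so that $N(m,\delta)\le500m/\delta$. If also $r_{k+1}/r_k\to1$, as in (4), then

$$N(m,\delta)\ge\lfloor m/2\rfloor\,\lfloor1/(65\delta)\rfloor.$$

<u>Proof</u> Write $s$ for $s_k$ and put $L_k=sU_k$. Along the chain, $L_k$ is nonincreasing and lies in $[0,m]$. We divide the chain into blocks and bound the heights in each block by the square root of the decrease of $L_k$. We then show that $L_k$ is very close to an integer at the ends of most blocks, which makes these square roots summable.

Let $p_0=j_0$, and let $p_{t+1}$ be the first $j_\nu$ with $r_{j_\nu}\ge100r_{p_t}$. Let $p_T$ be the last index so defined. Block $t$ consists of the relapses between $p_t$ and $p_{t+1}$, and block $T$ of those after $p_T$.

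By (20), a relapse $(j,k,l)$ has

$$h_k^2\le\kappa(L_j-L_l),\qquad\kappa=\min\{1,\tfrac43(r_l/r_j-1)\}.$$

If we omit the last relapse of a block, the product of the ratios $r_l/r_j$ in that block is below $100$. So the numbers $\kappa$ in a block add up to at most $\frac43\cdot99+1<12^2$. The Cauchy–Schwarz inequality gives

$$\sum_\nu h_{k_\nu}\le12\sqrt m+12\sum_{t<T}\sqrt{L_{p_t}-L_{p_{t+1}}}. \tag{22}$$

At a feasible index, $1-w_i\le ew_i|z_i|$ if $z_i>-1$, and $w_i\le w_i|z_i|$ otherwise. With (14), this shows that $L_{p_t}$ is within $3G_{p_t}$ of an integer. The nearest integers $\ell_t=\lfloor L_{p_t}+\frac12\rfloor$ are nonincreasing and lie in $[0,m]$. Since $\sqrt{\ell_t-\ell_{t+1}}\le\ell_t-\ell_{t+1}$,

$$\sum_{t<T}\sqrt{L_{p_t}-L_{p_{t+1}}}\le m+2\sqrt3\,\Gamma,\qquad\text{where }\Gamma=\sum_{t=0}^T\sqrt{G_{p_t}}. \tag{23}$$

Call $(i,t)$ a *drop* if $w_i^{p_{t'}}\le\frac12w_i^{p_t}$ whenever $t<t'\le T$. At the successive drops of coordinate $i$, its values are at most $1,\frac12,\frac14,\ldots$. Since $w|\log w|\le\sqrt w$ on $(0,1]$, the sum of $(w_i^{p_t}|z_i^{p_t}|)^{1/2}$ over all drops is at most $m/(1-2^{-1/4})<7m$.

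By (18) and (14), the coordinates that do not drop at $t$ contribute to $G_{p_t}$ at most

$$2\sum_{t'>t}w^{p_{t'}}\cdot|z^{p_t}|\le2\sum_{t'>t}100^{t-t'}(G_{p_t}+G_{p_{t'}}).$$

Taking square roots and summing over $t$ gives $\Gamma\le7m+(2\sqrt2/9)\Gamma$. Thus $\Gamma\le11m$, and (21) follows from (22) and (23).

For the lower bound we may suppose that $N=\lfloor1/(65\delta)\rfloor\ge1$. Given any $P$, we construct a regular program with two constraints whose first $P$ trial solutions are feasible, and which has $N$ relapses of height at least $\delta$ after index $P$.

Let $t_c=c/(4N)$ for $0\le c\le2N$. Let $\zeta$ be the function on $[0,\frac12]$ that is linear between these points, with $\zeta(t_c)=0$ for even $c$ and $\zeta(t_c)=1/(64N)>\delta$ for odd $c$. Then $0\le\zeta\le1/64$ and $|\dot\zeta|=1/16$. Put

$$z(t)=(\zeta(t),-t/2),\qquad u(t)=e^te^{z(t)},\qquad v(t)=e^{-t}z(t),\qquad d(t)=-\int_0^tv\cdot\dot u.$$

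Away from the points $t_c$,

$$e^{\tau'-\tau}\,\dot u(\tau)\cdot\dot v(\tau')=e^{\zeta(\tau)}(1+\dot\zeta(\tau))(\dot\zeta(\tau')-\zeta(\tau'))-\tfrac14e^{-\tau/2}(1-\tau')<0.07-0.09.$$

Consequently, for $t\ne t'$ in either order,

$$d(t)-d(t')-(u(t')-u(t))\cdot v(t)=\int_t^{t'}\!\!\int_t^\tau\dot u(\tau)\cdot\dot v(\tau')\,d\tau'\,d\tau<0. \tag{24}$$

The derivative of $d+u\cdot v$ is $e^\zeta(\dot\zeta-\zeta)-\frac12e^{-t/2}(1-t)<0$. Together with the case $t=0$ of (24), this gives

$$0<d(t)<-u(t)\cdot v(t)\qquad\text{for } t>0. \tag{25}$$

For $p>P$ let $k(c)$ be the first index with $r_{k(c)}\ge e^{t_c}r_p$. Then $r_{k(c)}/r_p\to e^{t_c}$ as $p\to\infty$. Prescribe $z^{k(c)}=z(t_c)$ and $d_{k(c)}=d(t_c)/s$. For $k\le P$ prescribe $z^k=0$ and $d_k=0$. Inequality (12) reads

$$s(d_j-d_k)\le((r_k/r_j)w^k-w^j)\cdot z^j.$$

Pairs within $\{1,\ldots,P,k(0)\}$ are ties of the kind allowed in Lemma 2. For any other pair, the inequality tends as $p\to\infty$ to one of the strict inequalities (24), (25). Lemma 2 gives the required program for large $p$.

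The trial solutions of a regular program are eventually feasible when $\rho_k\to\infty$ [9; Theorem 3]. Indeed, if $g(x_0)<0$, then $u^k\cdot|g(x_0)|\le f^*+U_1-f(x_0)$, so $w^k\to0$. We may thus construct $\lfloor m/2\rfloor$ of these programs in turn, choosing each $P$ beyond the chains and the infeasible indices of the earlier ones. Add their objectives, in separate variables, and append the constraint $-1\le0$ if $m$ is odd. The penalty function separates, and the chains join into one. ∎

<u>Theorem 3</u> Let $m\ge2$ and $\delta>0$. Then $N(m,\delta)$ is finite if and only if $s_k$ or $\rho_k$ is bounded.

<u>Proof</u> Consider a chain of length $N$ with heights at least $\delta$. If $s_k\le P$ for all $k$, then (20) and (14) give $N\phi(\delta)\le mP$.

If $\rho_k\le P$ for all $k$, let $(j,k,l)$ be a relapse. By (16) and (19), $M_k-M_j\ge\delta^2/2$. By (17), $M_l-M_k\ge-mP\log(\rho_l/\rho_k)$. Summing and using (14) gives $N\delta^2/2\le mP(1+\log P)$.

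Suppose now that both sequences tend to infinity. We describe the construction for general $m$, since it is needed again in Theorem 4. Fix $N\ge1$ and $h>\delta$, and put $\zeta_c=0$ for even $c$ and $\zeta_c=h$ for odd $c$. For $i=2,\ldots,m$ in turn we shall choose a *round* of indices $p_i=k(i,0)<\cdots<k(i,2N)$. At $k=k(i,c)$ prescribe

$$d_k=\frac{2^{-c-3}\rho_{p_i}}{r_k},\qquad u_{i'}^k=\begin{cases}\rho_ke^{\zeta_c}&\text{for } i'=1,\\2^{-2N-2}&\text{for } 1<i'<i,\\2^{-c-1}\rho_{p_i}&\text{for } i'=i,\\\rho_k&\text{for } i'>i,\end{cases} \tag{26}$$

and $z^k=\log(u^k/\rho_k)$. We require $\rho_k$ to grow by a factor of at least $e^h$ from each chosen index to the next, so that $u_1^k$ is nondecreasing. If Lemma 2 applies, each round produces $N$ relapses of height at least $\delta$.

Let $j=k(i,c)$, and let $k$ be a later chosen index. In $(u^k-u^j)\cdot z^j$ the first term is nonnegative and the $i$th is at least $2^{-c-2}\rho_{p_i}\log2>r_jd_j$. The other terms vanish. So (12) is strict for this pair.

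For the reverse order, let $k=k(i,c)$ and $j<k$. It suffices that

$$d_k+\frac{\zeta_ce^{\zeta_c}}{s_k}+\frac1{r_k}\sum_{i'=2}^i(u_{i'}^j-u_{i'}^k)\log\frac{\rho_k}{u_{i'}^k}<d_j. \tag{27}$$

For $m=2$ there is one round. With its earlier indices fixed, the left side of (27) tends to zero as $k\to\infty$. The indices can therefore be chosen one at a time, and $N(2,\delta)\ge N$ for every $N$. For larger $m$, append constraints $-1\le0$. ∎

For (6) we can determine the growth of the worst case up to an additive constant.

<u>Theorem 4</u> Let the parameters be given by (6), and put $\mu=\log b/\log a$. For fixed $m\ge2$ and $\delta>0$,

$$N_K(m,\delta)=(m-1)\frac{\log K}{\log\mu}+O(1), \tag{28}$$

where the implied constant depends only on $m,\delta,a,b$.

To prepare the upper bound, take $0<\delta\le1$ and a chain with heights at least $\delta$. Put

$$\beta=b/a,\qquad\mu'=(1+\mu)/2,\qquad W=C_0\log(2m/\delta).$$

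Here $C_0$ is a sufficiently large constant depending only on $a$ and $b$. The letter $C$ denotes constants that depend only on $a$ and $b$. In Lemma 3 and its proof they are independent of $C_0$.

Say that constraint $i$ is *retired* at $j_\nu$ if $z_i^{j_{\nu'}}\le-1$ for some $\nu'\le\nu$. A *stage* is a maximal run of the indices $j_\nu$ with the same set $I$ of retired constraints. These sets increase, so there are at most $m+1$ stages. At most $m-1$ stages have $I$ nonempty and different from $\{1,\ldots,m\}$.

Let $p$ and $q$ be the first and last indices of a stage. A relapse $(j,k,l)$ is *inner* to that stage if $j\ge p+W$ and $l\le q-W$. The inner relapses of a stage are consecutive. At most $m+2(m+1)(W+1)$ relapses of the chain are not inner.

<u>Lemma 3</u> If a stage has an inner relapse $(j,k,l)$, then $I$ is neither empty nor all of $\{1,\ldots,m\}$, and

$$k-p\ \ge\ \mu(j-p)-C\log\frac{2m(1+j-p)}{\delta}\ \ge\ \mu'(j-p). \tag{29}$$

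<u>Proof</u> Apply (18) at an index where a constraint was retired. It gives

$$w_i^t\le2m\beta^{p-t}\qquad\text{for } i\in I\text{ and every index } t\ge p.$$

If all constraints were retired, we would have $w^k\le2m\beta^{-W}\mathbf 1\le\mathbf 1$, contrary to $x^k\notin S$.

Put $\psi(t)=(1+t)\beta^{-t}$ if $I\ne\emptyset$, and $\psi=0$ if $I=\emptyset$. For $w=2m\omega$ with $0<\omega\le1$ we have $w|\log w|\le4m^2\omega(1+|\log\omega|)$, and the right side increases with $\omega$. Therefore

$$B_t:=\sum_{i\in I}w_i^t|z_i^t|\le Cm^3\psi(t-p)\qquad\text{for } t\ge p. \tag{30}$$

Now let $t$ be one of the indices $j_\nu$ of the stage. For $i\notin I$ we have $w_i^t>1/e$, so

$$\sum_{i\notin I}(1-w_i^t)\le\sum_{i\notin I}|z_i^t|\le eG_t. \tag{31}$$

For $t<q$, the bounds $w_i^q>1/e$ for $i\notin I$, together with (18) and $s_qd_q\le m$, give

$$G_t\le B_t+e\,w^q\cdot|z^t|\le B_t+e\beta^{t-q}G_t+em\,b^{t-q}.$$

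If $e\beta^{t-q}\le\frac12$, we move the middle term to the left. Otherwise $q-t\le C$, and we use $G_t\le m$. In both cases

$$G_t\le Cm^3\left(b^{t-q}+\psi(t-p)\right). \tag{32}$$

Since $k-p$, $l-p$ and $q-l$ are at least $W$, (30) and (32) imply, for large $C_0$,

$$2G_l+B_k\le\delta^2/4. \tag{33}$$

Suppose that a vector $\hat u$ and a number $\hat d\ge0$ satisfy

$$0\le\hat u\le\rho_j\mathbf 1,\qquad(u^k-\hat u)\cdot z^k\le r_k\hat d. \tag{34}$$

We claim that

$$\tfrac34\delta^2\le s_k\hat d+\frac{\beta^{j-k}}e\sum_{i\notin I}\left(1-\frac{\hat u_i}{\rho_j}\right). \tag{35}$$

Choose $\alpha\in(0,1)$ with $\alpha\rho_j+(1-\alpha)\rho_l=\rho_k$, and put $\bar w=(\alpha\hat u+(1-\alpha)u^l)/\rho_k$. This is a convex combination of $\hat u/\rho_j$ and $w^l$, with weight at most $\beta^{j-k}$ on the first. In particular $0\le\bar w\le\mathbf 1$. By (12), $(u^k-u^l)\cdot z^k\le r_kd_l$. Combining this with (34),

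$$(w^k-\bar w)\cdot z^k\le s_k(\hat d+d_l)\le s_k\hat d+G_l.$$

On the left, the terms with $z_i^k\ge0$ are nonnegative, and one of them is at least $\delta^2$. A term with $z_i^k<0$ is at least $-(1-\bar w_i)w_i^k|z_i^k|$, and for such a term $w_i^k|z_i^k|\le1/e$. Thus

$$\delta^2\le s_k\hat d+G_l+B_k+e^{-1}\sum_{i\notin I}(1-\bar w_i).$$

Using (31) at $t=l$, and then (33), proves (35).

By (12), the pair $\hat u=u^j$, $\hat d=d_j$ satisfies (34). Hence (35), (14), (31) and (32) give

$$\tfrac34\delta^2\le2a^{k-j}G_j\le Cm^3b^{-W}+Cm^3a^{k-j}\psi(j-p).$$

The first term on the right is at most $\delta^2/4$ for large $C_0$. So $I\ne\emptyset$, and

$$\delta^2\le Cm^3(1+j-p)\,a^{k-p}b^{p-j}.$$

Taking logarithms gives the first inequality in (29). The second holds for large $C_0$ because $j-p\ge W$. ∎

<u>Proof of Theorem 4</u> For the upper bound we may assume $\delta\le1$. Let $t_1,t_2,\ldots$ be the values of $j-p$ for the successive inner relapses of a stage. By (29),

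$$\frac{t_{\nu+1}}{t_\nu}\ge\max\left\{\mu',\ \mu-O\!\left(\frac{\log(2+t_\nu)}{t_\nu}\right)\right\}.$$

The first bound makes the error terms in the second summable, so $\log t_\nu\ge\nu\log\mu-O(1)$. Since $t_\nu\le K$, a stage has at most $\log K/\log\mu+O(1)$ inner relapses. At most $m-1$ stages have any, and the number of other relapses is $O(1)$.

For the lower bound we use (26) with $k(i,c)=p_i+t_c$, where the offsets $t_c$ are now defined as follows. Let $t_0=0$, and let $t_c$ be the least integer $t\ge t_{c-1}+h/\log\beta$ such that

$$(t\log\beta+c+2)b^{-t}+\zeta_ce^{\zeta_c}a^{-t}<2^{-c-2}b^{-t_{c-1}}. \tag{36}$$

Multiplying (27) by $a^{p_i}$ shows that (36) implies (27) for pairs in the same round. Here the terms of (27) with $i'<i$ vanish.

The left side of (36) is $O(c)a^{-t}$, so $t_c\le\mu t_{c-1}+O(c)$. In particular $\log(1+t_c)=O(c)$. For even $c$ we have $\zeta_c=0$, and (36) then gives the better bound $t_c\le t_{c-1}+O(c)$. Thus $t_{2\nu}\le\mu t_{2\nu-2}+O(\nu)$, and $t_{2N}=O(\mu^N)$.

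It remains to place the rounds. Take $p_2=1$. Suppose that the rounds before round $i$ end at index $P$. For a chosen $j\le P$ and for $k$ in round $i$, we have $d_j\ge2^{-2N-3}b^{-P}$, while the left side of (27) is at most

$$(1+he^h)a^{-p_i}+m\beta^P(k\log\beta+2N+2)b^{-k}=O(N\beta^Pa^{-p_i}).$$

So (27) holds for some $p_i=O(P+N)$ with $p_i\ge P+h/\log\beta$. As $m$ is fixed, the last round ends at an index $O(\mu^N)$. Lemma 2 gives $(m-1)N$ relapses by that index, which proves (28). ∎

The examples just constructed use more and more widely separated scales. A linear program with $m$ constraints has too few coefficients to supply many such scales. The count at the end of the next proof is a pigeonhole argument of the kind that Strassen [11] used for polynomials with rapidly growing coefficients.

<u>Theorem 5</u> Let the parameters be given by (6), let $f,g_1,\ldots,g_m$ be affine with arbitrary real coefficients, and let $0<\delta\le1$. Every chain with heights at least $\delta$ has length at most

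$$C\left(m^3\log(2m)+m\log(1/\delta)\right), \tag{37}$$

where $C$ depends only on $a$ and $b$.

<u>Proof</u> It suffices to show that a stage has at most $Cm^2\log(2m)$ inner relapses. We may write $f(x)=c\cdot x$ and $g(x)=Ax-\gamma$. Since $S$ is nonempty and compact, $n\le m-1$.

On the dual feasible set $\Omega=\{u\ge0:A^{\mathsf T}u=c\}$ put $d(u)=\gamma\cdot u-f^*\ge0$. Then $u^k\in\Omega$, $d_k=d(u^k)$, and

$$(u^k-u)\cdot z^k=r_k(d(u)-d_k)\le r_kd(u)\qquad\text{for } u\in\Omega. \tag{38}$$

Define

$$V(\xi)=\min\{d(u):u\in\Omega,\ u\le\xi\mathbf 1\}.$$

This function is nonnegative, convex and piecewise linear, and it is finite for $\xi\ge\rho_{j_0}$. Also $V(\rho_l)\le d_l$ whenever $x^l\in S$.

Let $(j,k,l)$ and $(l,k',l')$ be consecutive inner relapses of a stage. We show that $V$ has a breakpoint in $(\rho_j,\rho_{l'})$. By (29), both $k-j$ and $l'-l$ are at least $(\mu'-1)W$. For large $C_0$ we therefore have $\rho_{l'}\ge2\rho_l$ and $m\beta^{j-k}\le\delta^2/4$.

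If $V$ were affine on $[\rho_j,\rho_{l'}]$, its nonnegativity would give $V(\rho_j)\le2V(\rho_l)\le2d_l$. By (38), a minimizer $\hat u$ in the definition of $V(\rho_j)$ would satisfy (34) with $\hat d=2d_l$. Then (35) and (33) would give

$$\tfrac34\delta^2\le2G_l+m\beta^{j-k}\le\tfrac12\delta^2,$$

a contradiction.

By (29), the values $j-p$ grow by a factor of at least $\mu'$ from one inner relapse to the next. Select the breakpoints found above at a sufficiently large fixed spacing, and divide them by $\rho_p$. We obtain numbers

$$X_1\ge2,\qquad X_{t+1}\ge X_t^2\quad\text{for } 1\le t<T, \tag{39}$$

such that the stage has at most $C(T+1)$ inner relapses. It remains to bound $T$, which we may assume positive.

Each breakpoint is the last coordinate of a vertex of the pointed polyhedron $\{(u,\xi):u\in\Omega,\ u\le\xi\mathbf 1\}$. To see this, minimize $d(u)-\kappa\xi$ over the polyhedron, with $\kappa$ strictly between the two slopes of $V$ at the breakpoint.

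By Cramer's rule, each $X_t$ is therefore the value of a quotient $P_t/Q_t$ of integer polynomials in $\rho_p$ and the entries of $A$ and $c$, with $Q_t$ nonzero at these data. There are $(m+1)n+1\le m^2$ variables. Each polynomial has degree at most $m+2$, and the absolute values of its coefficients add up to at most $(m+1)!$.

By (39) and induction, $X_{t+1}\ge2X_1\cdots X_t$. List the $2^T$ products of subsets of $\{X_1,\ldots,X_T\}$ in binary order. Each is then at least twice its predecessor, so the $2^{2^T}$ sums of subsets of these products are distinct.

After multiplication by $Q_1\cdots Q_T$, each sum is the value of an integer polynomial of degree at most $T(m+2)$, with coefficients bounded by $H=(2\,(m+1)!)^T$. Distinct values require distinct polynomials, so

$$2^{2^T}\le(2H+1)^{(T(m+2)+1)^{m^2}}.$$

Taking logarithms twice gives $T\le Cm^2\log(2mT)$, and hence $T\le Cm^2\log(2m)$. ∎

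We do not claim that the constant in (21) or the power of $m$ in (37) is best possible.

Lemma 1 also gives two guarantees that can be used during a computation.

<u>Corollary 1</u> Under conditions a, b and c, the numbers

$$f(x^k)-u^k\cdot g(x^k)+s_k^{-1}\sum_ie^{r_kg_i(x^k)}$$

form a nonincreasing sequence of upper bounds on $f^*$. If $x^j$ is feasible, then for every $k>j$,

$$\max_ig_i(x^k)\le\frac{1+\log(ms_k/s_j)}{r_k}. \tag{40}$$

<u>Proof</u> The displayed numbers are $f^*+U_k$, so the first assertion follows from (15). Put $Y=ms_k/s_j\ge1$. If $h_k>1+\log Y$, then, as in (19),

$$D(w^k,w^j)\ge e^{h_k}(h_k-1)+1>Y\log Y+1\ge Y.$$

But (15) and (14) give $D(w^k,w^j)\le s_kU_j\le Y$. This contradiction proves (40). ∎
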